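\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{defin}{Definition}
\def\phi{\varphi}
\def\eps{\varepsilon}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}

\begin{document}

\centerline{\bf RANK-TYPE TESTS BASED ON THE YANEV--CHAKRABORTY}
\centerline{\bf CHARACTERIZATION, AND THEIR BEST BAHADUR SLOPE}
\centerline{\bf AT WIDELY SPREAD ALTERNATIVES}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Volkova's two tests of exponentiality compare the laws of $\max(X_1,X_2,X_3)$ and $\max(X_1,X_2)+X_3/3$, and the limits of both statistics depend only on the P--P plot of these laws. We say that scale-invariant tests with this property are of rank type. Suppose that the density of $\ln X$ has an $\eps$-Lipschitz logarithm, with $\eps$ small. We construct another law, at $\chi^2$-distance $O(\eps^2)$ from the exponential one, with exactly the same plot. Hence every rank-type test has Bahadur slope $O(\eps^2)$ at such an alternative, although its Kullback--Leibler distance from the null hypothesis is infinite. Along power families $F(t^\alpha)$ of such laws, for instance the log-logistic family, the best slope is asymptotic to $\kappa\alpha^2$ as $\alpha\to0$, and weighted integral statistics come arbitrarily close to the constant $\kappa$. The results hold for maxima of any number $k\ge2$ of observations.
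\end{abstract}

\section{Introduction}

In this paper we find a limit to the improvement of a class of exponentiality tests built on a property of maxima. We observe positive i.i.d.\ rv's $X_1,\dots,X_n$ with a continuous df $F$. The hypothesis $H_0$ says that $F(t)=F_0(\lambda t)$ for some $\lambda>0$, where $F_0(t)=1-e^{-t}$.

Fix an integer $k\ge2$. Let $H_F=F^k$, and let $G_F$ be the df of $\max(X_1,\dots,X_{k-1})+X_k/k$. Under an analyticity assumption on the density, the following characterization is known:

\smallskip
\emph{The df's $H_F$ and $G_F$ coincide if and only if $F$ is exponential.}
\smallskip

It is due to Arnold and Villase\~nor \cite{AV} for $k=2$, and to Yanev and Chakraborty \cite{YC}, \cite{CY} for $k\ge3$; see \cite{MO}, \cite{ADMO} for extensions. We need only the elementary ``if'' part.

Let $F_n$ be the empirical df, and let $H_n=H_{F_n}$ and $G_n=G_{F_n}$ be the $V$-empirical df's. For $k=3$ Volkova \cite{Vol} studied the statistics
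$$
I_n=\int_0^\infty (H_n-G_n)\,dF_n,\qquad D_n=\sup_{t>0}|H_n(t)-G_n(t)|.
$$
She obtained local Bahadur efficiencies near $0.65$ for $I_n$ and much lower ones for $D_n$, and suggested that the latter are caused by the characterization itself. The same suggestion is made for related tests in \cite{JMNOV}. Further local efficiencies of particular statistics are calculated in \cite{Mil}, \cite{CMO}; see also the survey \cite{Surv}. We know of no earlier bound, beyond the general Bahadur--Raghavachari inequality, that applies at once to all the natural modifications of $I_n$ and $D_n$.

The P--P plot of $G_F$ against $H_F$ is encoded by the function
$$
d_F(u)=u^k-G_F(F^{-1}(u)),\qquad 0<u<1,
$$
where $F^{-1}$ is the left-continuous quantile function. The limits of $I_n$ and $D_n$ are $\int_0^1d_F(u)\,du$ and $\sup|d_F|$.

\begin{defin}
Two continuous df's $F$ and $Q$ on $(0,\infty)$ are \emph{twins} if $d_F=d_Q$. A sequence $T=\{T_n\}$ of scale-invariant statistics is of \emph{rank type} if under every continuous $F$ it converges in probability to a number $b_T(F)$, and $b_T$ takes equal values at twins.
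\end{defin}

This class contains the Kolmogorov, omega-square and integral statistics with arbitrary continuous weights $w(F_n)$, in particular
\begin{equation}\label{Iw}
I_n^w=\int_0^\infty (H_n-G_n)\,w(F_n)\,dF_n .
\end{equation}
Such statistics arise when Linnik's reduction of goodness-of-fit to homogeneity (see \cite{Surv}) is carried out with a two-sample rank test. For two independent samples, ranks lose nothing in the Bahadur sense \cite{Haj}. Here the situation is quite different.

Denote by ${\cal S}_\eps$ the class of df's $F(t)=\Pi(\ln t)$ such that $\Pi$ has a positive density $p$ with
$$
|\ln p(x)-\ln p(x')|\le\eps|x-x'|,\qquad x,x'\in\mathbb{R}.
$$
It contains the log-logistic df $t^\eps/(1+t^\eps)$ and is closed under scale mixing. For small $\eps$ these \emph{widely spread} laws have infinite mean and are very far from $H_0$.

Our main result (Theorem~\ref{main}) is that, for sufficiently small $\eps$, each $F\in{\cal S}_\eps$ has a twin at $\chi^2$-distance $O(\eps^2)$ from $F_0$. Therefore every rank-type test, even one designed for this particular $F$, has slope $O(\eps^2)$. Theorem~\ref{sharp} shows that this order is exact along power families and identifies the best constant. These results concern fixed alternatives. They do not bound the local efficiencies calculated in \cite{Vol}, and they do not cover statistics outside the rank-type class, such as those in which the data are divided by the sample mean.

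Throughout, $C$ and $c$ are positive constants that may change from line to line. They and the constants in $O(\cdot)$ and $\asymp$ depend only on $k$; in Section~6 they may also depend on the fixed df or function under study.

\section{Large deviations and the best slope}

We measure the quality of $T$ at the alternative $F$ by
$$
c_T(F)=2\sup_{a<b_T(F)}\ \liminf_{n\to\infty}\left(-n^{-1}\ln \PP_{H_0}(T_n\ge a)\right).
$$
If the inner limit exists and is continuous in $a$ near $b_T(F)$, then $c_T(F)$ is the Bahadur exact slope \cite{Bah}, \cite{Nik}. Let $K(Q\,|\,F)$ be the Kullback--Leibler information, and put
$$
K(Q)=\inf_{\lambda>0}K(Q\,|\,F_0(\lambda\,\cdot)),\qquad K^*(F)=\inf\{K(Q):\ Q\mbox{ is a twin of }F\}.
$$
The next theorem follows by standard arguments, compare \cite{Bah}, \cite{GOR}. It reduces our problem to the study of twins.

\begin{theorem}\label{env}
For each continuous $F$, the maximum of $c_T(F)$ over all rank-type sequences $T$ equals $2K^*(F)$.
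\end{theorem}

\begin{proof}
Let $Q$ be a twin of $F$ and $a<b_T(F)=b_T(Q)$. Under $Q$ the event $\{T_n\ge a\}$ has probability tending to one. By Stein's lemma and scale invariance, its probability under $H_0$ is at least $\exp(-nK(Q)-o(n))$. Thus $c_T(F)\le2K^*(F)$.

Conversely, put $\Phi(Q)=-\int_0^1|d_Q-d_F|\,du$ and $T_n=\Phi(F_n)$. If $Q_j\to Q$ weakly and $Q$ is continuous, then $\sup|G_{Q_j}-G_Q|\le k\sup|Q_j-Q|\to0$ and $Q_j^{-1}\to Q^{-1}$ a.e., so $\Phi(Q_j)\to\Phi(Q)$. Hence $T$ is of rank type and $b_T(F)=0$. Every $Q$ with $K(Q\,|\,F_0)<\infty$ is continuous, so Sanov's upper bound gives
$$
c_T(F)\ge2\sup_{a<0}\ \inf\{K(Q\,|\,F_0):\ \Phi(Q)\ge a\}=:2B.
$$
Let $B<\infty$. The level sets of $K(\cdot\,|\,F_0)$ are weakly compact, so letting $a\uparrow0$ we find $Q$ with $K(Q\,|\,F_0)\le B$ and $\Phi(Q)=0$. By left continuity $d_Q=d_F$, whence $B\ge K^*(F)$.
\end{proof}

\section{Widely spread alternatives}

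Let $F\in{\cal S}_\eps$, $\eps\le1$. Integrating the inequality $p(x')\ge p(x)e^{-\eps|x-x'|}$ over half-lines, we get
\begin{equation}\label{pb}
p\le\eps\min(\Pi,1-\Pi).
\end{equation}
The same inequality shows that $F$ has infinite mean, so $K(F)=\infty$.

Such an alternative is easy to detect. The event $|\ln(X_1/X_2)|>1/(2\eps)$ has probability at least $1/2$ under $F$, by (\ref{pb}), and at most $2e^{-1/(2\eps)}$ under $H_0$. Its frequency among disjoint pairs of observations therefore has slope at least $1/(4\eps)-2$. Nevertheless, the function $d_F$ is small.

\begin{lem}\label{spread}
Let $F\in{\cal S}_\eps$ and $\eps\le1/(2k)$. Then $d_F$ is absolutely continuous, $d_F(0+)=d_F(1-)=0$, and with $x=\Pi^{-1}(u)$ we have a.e.
\begin{equation}\label{dprime}
d_F'(u)=u^{k-1}\Big(1-\frac{p(x+\ln k)}{p(x)}\Big)+(k-1)u^{k-2}\big(u-\Pi(x+\ln k)\big)+O(\eps^2u^{k-1}).
\end{equation}
In particular, $|d_F'(u)|\le C\eps u^{k-1}$.
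\end{lem}

\begin{proof}
By (\ref{pb}), $\ln\Pi$ is $\eps$-Lipschitz. The logarithms of $\max(X_1,\dots,X_{k-1})$ and of $X_k/k$ have df's $\Pi_1=\Pi^{k-1}$ and $\Pi_2=\Pi(\cdot+\ln k)$. Their densities $p_1,p_2$ thus have $k\eps$-Lipschitz logarithms. For $t=e^x$ the density $g$ of $G_F$ satisfies
$$
tg(t)=\int_0^1p_1(x+\ln\beta)\,p_2(x+\ln(1-\beta))\Big(\frac1\beta+\frac1{1-\beta}\Big)d\beta .
$$
In the term with $1/\beta$, replace the value of $p_2$ by $p_2(x)$. This gives $\Pi_1(x)p_2(x)$, with an error not exceeding
$$
p_1(x)p_2(x)\int_0^1\beta^{-k\eps}\big((1-\beta)^{-k\eps}-1\big)\frac{d\beta}{\beta}\le C\eps\, p_1(x)p_2(x)\le C\eps^2\,\Pi_1(x)p_2(x).
$$
The other term is symmetric, so $tg(t)=(\Pi_1\Pi_2)'(x)(1+O(\eps^2))$. Since $d_F'(u)=ku^{k-1}-tg(t)/p(x)$, we obtain (\ref{dprime}). The bound on $d_F'$ follows because $\ln p$ and $\ln\Pi$ are $\eps$-Lipschitz. The limits at the endpoints vanish because $F^{-1}$ maps $(0,1)$ onto $(0,\infty)$.
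\end{proof}

The smallness of $d_F$ does not by itself bound the slopes of all rank-type tests, since $b_T$ may be arbitrarily sensitive to $d_F$. We must solve the equation $d_Q=d_F$ exactly, with $Q$ near $F_0$.

\section{The linearized equation}

The derivative of $Q\mapsto H_Q-G_Q$ at $F_0$ in the direction $V$ is
\begin{multline*}
LV(t)=kF_0^{k-1}(t)V(t)-\\
-(k-1)\int_0^tF_0^{k-2}(m)\left[ke^{-k(t-m)}V(m)+e^{-m}V(k(t-m))\right]dm .
\end{multline*}
Put $A(t)=(e^t-1)^{k-1}$, and let $\mu_t(dm)=A'(m)\,dm/A(t)$, $0<m<t$. Under $F_0$ this is the conditional law of $\max(X_1,\dots,X_{k-1})$ given that its sum with $X_k/k$ equals $t$. The substitution $V(t)=te^{-t}v(t)$ gives
\begin{gather}
LV=kte^{-t}F_0^{k-1}\,(v-Pv),\label{LP}\\
Pv(t)=\frac1t\int_0^t\left[m\,v(m)+(t-m)\,v(k(t-m))\right]\mu_t(dm).\nonumber
\end{gather}
Here $P$ is a Markov kernel; for Markov chain methods in other equations with rescaling see \cite{BDM}. The identity $H_{F_0}=G_{F_0}$ yields $LF_0=0$, which means that
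\begin{equation}\label{R}
PR=R,\qquad R(t)=(e^t-1)/t .
\end{equation}

Near zero, $P$ is close to the scale-invariant kernel
$$
P_*v(t)=\int_0^1\left[\beta v(t\beta)+(1-\beta)v(kt(1-\beta))\right](k-1)\beta^{k-2}d\beta=\E\,v(t\xi).
$$
Indeed, the density of $\beta=m/t$ under $\mu_t$ is $(k-1)\beta^{k-2}(1+O(t))$, so
\begin{equation}\label{near}
|Pv(t)-P_*v(t)|\le Ct\,P_*|v|(t),\qquad t\le1 .
\end{equation}
The rv $\xi$ takes values in $(0,k)$, and its density at $x$ is at most $Cx$. For ${\rm Re}\,s>-2$,
\begin{equation}\label{phi}
\phi(s):=\E\,\xi^s=\frac{k-1}{k+s}+\frac{k^s\,(k-1)!}{(s+2)\cdots(s+k)} .
\end{equation}
We have $\phi(0)=\phi(1)=1$. By strict convexity, $\phi<1$ on $(0,1)$ and $\phi'(0)<0$.

We shall use the variable $\tau=\tau(t)=\ln(e^t-1)$, which has the logistic law under $F_0$. A dot denotes $d/d\tau=F_0\,d/dt$. Let ${\cal X}$ and ${\cal Y}$ be the spaces of real locally absolutely continuous functions on $(0,\infty)$ with finite norms
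$$
\|r\|=|r(\ln2)|+{\rm ess\,sup}\,|\dot r|,\qquad \|y\|_{\cal Y}=\sup|y|+{\rm ess\,sup}\,|\dot y|,
$$
respectively. Note that $|r|\le\|r\|(1+|\tau|)$. For $r\in{\cal X}$ put
\begin{equation}\label{calL}
{\cal L}r=\frac{L\big(F_0(1-F_0)r\big)}{F_0^k(1-F_0)}=\frac{kt}{F_0}\,(v-Pv),\qquad\mbox{where } v=\frac{F_0\,r}{t}.
\end{equation}

\begin{lem}\label{inv}
There is a bounded linear operator $J:{\cal Y}\to{\cal X}$ such that ${\cal L}Jy=y$. If $y_j,y\in{\cal Y}$ and $y_j\to y$ pointwise and boundedly, then $Jy_j\to Jy$ pointwise. If moreover $\dot y_j\to\dot y$ in $F_0$-measure, then the derivatives of $Jy_j$ converge to that of $Jy$ in $F_0$-measure.
\end{lem}

\begin{proof}
Let $\sup|y|\le1$ and $f=F_0y/t$, so that $|f|\le\min(1,1/t)$. We solve the equation $v-Pv=f$ in four steps.

\emph{Step 1. A supersolution.} Put $W(t)=\sqrt{t/(1+t)}$ and $\omega(t)=\min(\sqrt t,1/t)$. We claim that
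\begin{equation}\label{super}
W-PW\ge c\,\omega .
\end{equation}
Let $Z$ have the law $P(t,\cdot)$. Since $R$ is convex and increasing, (\ref{R}) gives $\E Z\le t$. Since $W$ is increasing and strictly concave, the continuous function $W-PW$ is positive. By (\ref{near}) it is asymptotic to $(1-\phi(1/2))\sqrt t$ as $t\to0$. For large $t$ we have $\PP(Z\le1)\ge t^{-1}\int_0^{1/k}xA'(t-x)\,dx/A(t)\ge c/t$, and by concavity
\begin{align*}
W(t)-PW(t)&\ge\E\left[W(t)+W'(t)(Z-t)-W(Z)\right]\\
&\ge\PP(Z\le1)\big(W(t)-tW'(t)-W(1)\big)\ge c/t .
\end{align*}
This proves (\ref{super}). Iterating it, we get $\sum_{j\ge0}P^j\omega\le W/c\le C$.

\emph{Step 2. The equation for $P_*$.} We look for a solution of $v_0-P_*v_0=f$ in the form $v_0(t)=\gamma(t)+\int_1^t\gamma(x)\,dx/x$. The equation becomes
$$
\gamma(t)-\E\,\gamma(t\xi)-\E\int_1^\xi\gamma(tx)\frac{dx}{x}=f(t).
$$
In the variable $\ln t$ the operator on the left is the identity plus a convolution with an integrable function. For imaginary $s$ it multiplies $t^s$ by $(1-\phi(s))(1+1/s)$. This is nonzero for $s\ne0$, because $\xi$ has a density, and equals $-\phi'(0)>0$ at $s=0$. By Wiener's lemma the operator has an inverse of the same form. We obtain a solution with $|\gamma|\le C$.

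\emph{Step 3. Correction.} Put $v_1=v_0\mathbf{1}\{t\le1\}$ and $f_1=f-v_1+Pv_1$. For $t\le1/k$ we have $f_1=(P-P_*)v_0=O(t(1+|\ln t|))$ by (\ref{near}). For $t>1/k$ the density of $P(t,\cdot)$ on $(0,1]$ is at most $CA'(t)/(tA(t))\le C/t$, so $|f_1|\le C/t$. Thus $|f_1|\le C\omega$. By Step 1 the function
$$
v=v_1+\sum_{j\ge0}P^jf_1
$$
solves $v-Pv=f$, and
\begin{equation}\label{osc}
\sup_{t\ge1}|v(t)|\le C,\qquad |v(t)-v(t')|\le C\big(1+|\ln(t/t')|\big)\quad\mbox{for all }t,t'>0 .
\end{equation}

\emph{Step 4. The derivative.} Put $z=tPv$ and define
$$
Jy=\frac{tv}{kF_0}=\frac1k\Big(y+\frac z{F_0}\Big).
$$
Then ${\cal L}Jy=y$ by (\ref{calL}). Differentiate the identity
$$
A(t)z(t)=\int_0^tm\,v(m)A'(m)\,dm+\int_0^tx\,v(kx)A'(t-x)\,dx .
$$
Using $A'/A=(k-1)/F_0$ and $tv-z=F_0y$, we find that a.e.
\begin{gather}
z'(t)=(k-1)y(t)+\int_{(0,t]}v(kx)\,\nu_t(dx),\label{zprime}\\
\nu_t(dx)=x\left[A'(0)\,\delta_t(dx)+A''(t-x)\,dx\right]/A(t).\nonumber
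\end{gather}
Integration by parts shows that $\nu_t$ is a probability measure. For $t\le1$ its absolutely continuous part has density at most $C/t$. For $t\ge1$ this density is at most $Cxe^{-x}$, and the atom is at most $Cte^{-t}$. With $t_*=\min(t,1)$ it follows that $\int|\ln(x/t_*)|\,\nu_t(dx)\le C$. So (\ref{osc}) gives $z'(t)=v(t_*)+O(1)$, and also $z(t)/t=v(t)-f(t)=v(t_*)+O(1)$. Since $|v(t_*)|\le C(1+|\ln t_*|)$, the function
$$
\frac d{d\tau}\,\frac z{F_0}=z'-\frac z{e^t-1}=v(t_*)\Big(1-\frac t{e^t-1}\Big)+O(1)
$$
is bounded. Therefore $\|z/F_0\|\le C$, and $J$ is bounded.

All steps are linear in $y$, and all majorants depend only on $\sup|y|$. The convergence statements follow by dominated convergence in the formulae for $\gamma$, $v$, $z$ and in (\ref{zprime}).
\end{proof}

\section{Nearly exponential twins}

Let $\Lambda(x)=e^x/(1+e^x)$, so that $F_0=\Lambda(\tau)$. For $\|r\|<1$ the function $Q=Q_r=\Lambda(\tau+r)$ is a df with the positive density $q=Q(1-Q)(1+\dot r)/F_0$. Put
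$$
\rho_1=\frac Q{F_0},\qquad\rho_2=\frac{1-Q}{1-F_0},\qquad\rho=qe^t=\rho_1\rho_2(1+\dot r).
$$
The $\tau$-derivatives of $\ln\rho_1$ and $\ln\rho_2$ are $(1-Q)\dot r-(Q-F_0)$ and $-Q\dot r-(Q-F_0)$. For $\|r\|\le1/2$ we have $|Q-F_0|\le|r|e^{|r|-|\tau|}\le C\|r\|$, and hence
\begin{equation}\label{rho}
\|\ln\rho_1\|+\|\ln\rho_2\|\le C\|r\|,\qquad|\ln\rho|\le C\|r\|(1+|\tau|).
\end{equation}
Consider the nonlinear operator
$$
N(r)=\frac{H_Q-G_Q}{Q^k(1-Q)},\qquad Q=Q_r .
$$

\begin{lem}\label{rem}
The operator ${\cal L}$ maps ${\cal X}$ boundedly into ${\cal Y}$. There is $\eta>0$ such that $\|N(r)-{\cal L}r\|_{\cal Y}\le C\|r\|^2$ whenever $\|r\|\le\eta$.
\end{lem}

\begin{proof}
We first show that if $\eta$ is small and $\|r\|\le2\eta$, then the density $g$ of $G_Q$ satisfies
\begin{equation}\label{g}
g\le C\,Q^{k-1}q\quad\mbox{a.e.}
\end{equation}
The convolution formula can be written as
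$$
\frac{g(t)}{kQ^{k-1}(t)q(t)}=\int_0^t\frac{\rho_1^{k-2}(m)\rho(m)}{\rho_1^{k-2}(t)\rho(t)}\cdot\frac{\rho(k(t-m))}{\rho_1(t)}\,\mu_t(dm).
$$
With $t_*=\min(t,1)$ we have $\rho_1(t)\asymp\rho_1(t_*)\rho_2(t_*)$. Put $x=t-m$. By (\ref{rho}) the integrand is at most
$$
C\exp\big\{C\eta\big(\tau(t)-\tau(m)+|\tau(kx)-\tau(t_*)|\big)\big\}.
$$
Under $\mu_t$ the difference $\tau(t)-\tau(m)$ is exponential with parameter $k-1$, and $x$ has density at most $Ce^{-x}/t_*$ on $(0,t)$. Also $|\tau(kx)-\tau(t_*)|\le C+|\ln(x/t_*)|+kx$. For small $\eta$ the Cauchy--Schwarz inequality now gives (\ref{g}).

Next let $\|r\|=1$, and let $\zeta$ be complex with $|\zeta|\le2\eta\le1/3$. Put $\ell=\tau+\zeta r$, $Q=\Lambda(\ell)$ and $\widetilde Q=\Lambda({\rm Re}\,\ell)$, and denote the $t$-derivatives by $q$ and $\tilde q$. We have $|{\rm Im}\,\ell|\le1$ when $|\tau|\le2$, and $|{\rm Re}\,\ell|\ge1$ otherwise. Thus $|1+e^\ell|\asymp1+|e^\ell|$, and
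$$
|Q|\asymp\widetilde Q,\qquad|1-Q|\asymp1-\widetilde Q,\qquad|q|\asymp\tilde q .
$$
Define $G_Q(t)$ as the integral over $(0,t)$ of the convolution of $(Q^{k-1})'$ and $kq(k\,\cdot)$. The function $\Delta=Q^k-G_Q$ vanishes at $0$ and at $\infty$. By (\ref{g}) applied to $\widetilde Q$, we have $|\Delta'|\le C\widetilde Q^{k-1}\tilde q$. Integrating from either end gives $|\Delta|\le C\widetilde Q^k(1-\widetilde Q)$. Therefore both $N=N(\zeta r)$ and
$$
\dot N=\frac{F_0\Delta'}{Q^k(1-Q)}-N\cdot\big(k(1-Q)-Q\big)(1+\zeta\dot r)
$$
are bounded uniformly in $t$ and $\zeta$.

For fixed $t$ we have $G_Q(t)=\int_0^tQ(k(t-m))(Q^{k-1})'(m)\,dm$. For small $\eta$, by (\ref{rho}), the integrand is dominated by a multiple of $m^{-1/2}$, uniformly in $\zeta$. So $N(\zeta r)(t)$ is holomorphic in $\zeta$. It vanishes at $\zeta=0$, and one integration by parts shows that its derivative there is ${\cal L}r(t)$. Both assertions follow from Cauchy's estimates, applied to the values of $N(\zeta r)$ and to its difference quotients in $\tau$.
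\end{proof}

\begin{theorem}\label{real}
There is $\eps_1=\eps_1(k)>0$ with the following property. Let $d$ be absolutely continuous on $[0,1]$, with $d(0)=d(1)=0$ and $|d'(u)|\le\eps u^{k-1}$ a.e., where $\eps\le\eps_1$. Then $d=d_Q$ for some $Q=Q_r$ with $\|r\|\le C\eps$, and the density $q$ of $Q$ satisfies
$$
K(Q)\le\int_0^\infty(q(t)e^t-1)^2e^{-t}dt\le C\eps^2 .
$$
\end{theorem}

\begin{proof}
With $u=\Lambda(x)$, put
\begin{equation}\label{theta}
\theta(x)=\frac{d(u)}{u^k(1-u)},\qquad\mbox{so that}\quad\theta'(x)=\frac{d'(u)}{u^{k-1}}-\theta(x)\big(k(1-u)-u\big).
\end{equation}
Integrating $d'$ from either end we get $|\theta|\le C\eps$, and then $|\theta'|\le C\eps$. The equation $d_{Q_r}=d$ is equivalent to $N(r)=\theta(\tau+r)$. By Lemma~\ref{inv} it suffices to solve
\begin{equation}\label{fix}
r=J\,y(r),\qquad y(r)=\theta(\tau+r)-\big(N(r)-{\cal L}r\big).
\end{equation}

Lemmas~\ref{inv} and~\ref{rem} give $\|Jy(r)\|\le C_1(\eps+\|r\|^2)$ for $\|r\|\le\eta$. So for small $\eps$ the map $r\mapsto Jy(r)$ sends the ball $\{\|r\|\le2C_1\eps\}$ into itself. This ball is convex, and it is compact in the topology of locally uniform convergence.

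Let $r_j\to r$ in this topology within the ball. Then $Q_{r_j}\to Q_r$ uniformly, so $N(r_j)\to N(r)$ pointwise. Also ${\cal L}r_j\to{\cal L}r$ pointwise by dominated convergence. Thus $y(r_j)\to y(r)$ pointwise and boundedly. By Lemma~\ref{inv} and equicontinuity, $Jy(r_j)\to Jy(r)$ locally uniformly. The Schauder--Tychonoff theorem now provides a solution of (\ref{fix}).

By (\ref{rho}), $|\rho-1|\le C\eps(1+|\tau|)e^{C\eps|\tau|}$. Since $\tau$ is logistic under $F_0$, for small $\eps$ we obtain $K(Q)\le\int\rho\ln\rho\,dF_0\le\int(\rho-1)^2dF_0\le C\eps^2$.
\end{proof}

\begin{theorem}\label{main}
For each $k\ge2$ there are $\eps_0>0$ and $C$ such that, for $\eps\le\eps_0$, every $F\in{\cal S}_\eps$ has a twin whose density $q$ satisfies $\int_0^\infty(q(t)e^t-1)^2e^{-t}dt\le C\eps^2$. Consequently
$$
c_T(F)\le2C\eps^2\quad\mbox{for every rank-type sequence }T,
$$
whereas $K(F)=\infty$.
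\end{theorem}

\begin{proof}
By Lemma~\ref{spread}, Theorem~\ref{real} applies to $d=d_F$. The bound on the slope then follows from Theorem~\ref{env}.
\end{proof}

\section{Asymptotic optimality of weighted integral statistics}

Fix a df $F=\Pi(\ln t)$ belonging to ${\cal S}_B$ for some finite $B$. Its powers of the argument, $F^{(\alpha)}(t)=F(t^\alpha)$, belong to ${\cal S}_{\alpha B}$. Write $d_\alpha=d_{F^{(\alpha)}}$ and
$$
d_0(u)=-\ln k\cdot u^{k-1}p(\Pi^{-1}(u)).
$$

For a polynomial $w$, the statistic (\ref{Iw}) is a $V$-statistic with a bounded kernel that is centered under $H_0$. Let $\psi_w$ be the projection of this kernel under $F_0$, multiplied by its degree. Then $\sigma^2(w)=\|\psi_w\|_2^2$ is the limiting null variance of $\sqrt nI_n^w$; here $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(F_0)$. Define
$$
\kappa(F)=\sup_{w:\ \sigma(w)>0}\ \Big(\int_0^1w\,d_0\,du\Big)^2\Big/\sigma^2(w).
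$$

\begin{theorem}\label{sharp}
For $F\in{\cal S}_B$ we have $0<\kappa(F)<\infty$, and the maximal slope of rank-type sequences satisfies
$$
\max_Tc_T(F^{(\alpha)})\sim\kappa(F)\,\alpha^2,\qquad\alpha\to0 .
$$
For each $\kappa'<\kappa(F)$ there is a polynomial $w$ such that $c_{I^w}(F^{(\alpha)})\ge\kappa'\alpha^2$ for all sufficiently small $\alpha$.
\end{theorem}

For $h\in L^2(F_0)$ with zero mean put $V_h(t)=\int_0^th\,dF_0$. We first show that $L$ annihilates only the change of scale.

\begin{lem}\label{ker}
If $LV_h=0$, then $h$ is a multiple of $1-t$.
\end{lem}

\begin{proof}
We use the Mellin transform, in the manner of Linnik's theory of identically distributed linear forms \cite{KLR}.

First we check that the only zero of $1-\phi$ in the strip $-1/2\le{\rm Re}\,s\le1/4$ is the simple zero $s=0$. For ${\rm Re}\,s\ge0$, $s\ne0$, we have $|\phi(s)|<1$ in this strip, and for real $s<0$ we have $\phi(s)>1$. By symmetry it remains to consider $s=a+ib$ with $-1/2\le a<0$ and $b>0$. By (\ref{phi}) the equation $\phi(s)=1$ is equivalent to
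$$
\prod_{j=1}^{k-1}\Big(1+\frac sj\Big)\Big(1+\frac1j\Big)^{-s}=1 .
$$
If $b>1$, each factor has modulus greater than one, since for $x=1/j$
$$
(1+x)^{2a}\le1+2ax+x^2<|1+sx|^2 .
$$
If $b\le1$, the $j$-th factor has argument $\arctan\frac b{j+a}-b\ln(1+\frac1j)$. This number is positive, because $\arctan(b/j)\ge b\arctan(1/j)>b\ln(1+1/j)$, and it is at most $\frac1{j-1/2}-\frac1{j+1/2}$. So the arguments add up to a number in $(0,2)$. In both cases the product differs from one. Finally, $\phi(s)=O(1/|s|)$ at infinity in the strip $-1\le{\rm Re}\,s\le1/4$. Hence for some $\delta\in(0,1/2)$ there are no further zeros with $-1/2-\delta\le{\rm Re}\,s\le1/4$.

Now put $v=e^tV_h/t$. This function is continuous, and $Pv=v$ by (\ref{LP}). Since $V_h^2\le\|h\|_2^2\min(F_0,1-F_0)$, we have $v=O(t^{-1/2})$ at zero and $v/R\to0$ at infinity. Let $v_1=v\mathbf{1}\{t\le1\}$ and $f=v_1-P_*v_1$. Then $|f|\le C\min(t^{1/2},t^{-2})$, by (\ref{near}) and the bound on the density of $\xi$. So $\hat f(s)=\int_0^\infty f(t)t^{-s-1}dt$ is analytic and bounded for $-1\le{\rm Re}\,s\le1/4$.

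On the line ${\rm Re}\,s=-1/2-\delta$ we have $\hat f=(1-\phi)\hat v_1$. There the function $P_*^2v_1=v_1-f-P_*f$ has the integrable transform $\phi^2\hat f/(1-\phi)$. Inverting it and moving the contour to ${\rm Re}\,s=1/4$, we get $P_*^2v_1=c_0+O(t^{1/4})$ a.e., for some constant $c_0$. Since $f$ and $P_*f$ are $O(t^{1/2})$, it follows that $v(0+)=c_0$.

Thus $(v-c_0)/R$ tends to zero at both ends of $(0,\infty)$. Suppose that it has a positive maximum $M$, attained for the first time at $t$. The function $MR-v+c_0$ is nonnegative and $P$-invariant, is positive on $(0,t)$, and vanishes at $t$. This is impossible, since $P(t,(0,t))>0$. A negative minimum is excluded in the same way. So $V_h=c_0te^{-t}$ and $h=c_0(1-t)$.
\end{proof}

Differentiating the functional $\int(H_Q-G_Q)w(Q)\,dQ$ at $F_0$ gives
\begin{equation}\label{infl}
\langle\psi_w,h\rangle=\int_0^\infty LV_h\cdot w(F_0)\,dF_0 ,
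\end{equation}
first for bounded $h$ with zero mean, and then for all such $h\in L^2(F_0)$ by continuity. We have $L(te^{-t})=0$, so each $\psi_w$ is orthogonal to $1$ and $t$. By (\ref{infl}) and Lemma~\ref{ker}, the linear space $\{\psi_w\}$ is dense in the orthogonal complement of $\{1,t\}$. Let $h_\perp$ denote the projection of $h$ on this complement. We conclude that
\begin{equation}\label{kappa}
LV_h=d_0(F_0)\quad\mbox{implies}\quad\kappa(F)=\|h_\perp\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Formula (\ref{dprime}) for $F^{(\alpha)}$ is the same as for $F$, with $\ln k$ replaced by $\alpha\ln k$ and with the remainder $O(\alpha^2u^{k-1})$. Hence $d_\alpha'/\alpha\to d_0'$ a.e., with the majorant $Cu^{k-1}$, and $d_\alpha/\alpha\to d_0$ uniformly. Let $\theta_\alpha$ and $\theta_0$ correspond to $d_\alpha$ and $d_0$ by (\ref{theta}). Then $\theta_\alpha/\alpha\to\theta_0$ pointwise and $\theta_\alpha'/\alpha\to\theta_0'$ a.e., both boundedly.

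Let $r_\alpha=Jy_\alpha$ be the solution of (\ref{fix}) constructed for $d_\alpha$. We have $\|r_\alpha\|\le C\alpha$ and $\|y_\alpha-\theta_\alpha(\tau+r_\alpha)\|_{\cal Y}\le C\alpha^2$. So $y_\alpha/\alpha\to y_0:=\theta_0(\tau)$ pointwise and boundedly. The maps $\tau\mapsto\tau+r_\alpha$ are uniformly bi-Lipschitz and tend to the identity locally uniformly. Approximating $\theta_0'$ in $L^1_{\rm loc}$ by continuous functions, we see that $\dot y_\alpha/\alpha\to\dot y_0$ in $L^1_{\rm loc}$. By Lemma~\ref{inv}, $r_\alpha/\alpha\to r_0:=Jy_0$ pointwise, and the derivatives converge in $F_0$-measure.

For the density $q_\alpha$ of the twin $Q_{r_\alpha}$ this gives
$$
\alpha^{-1}\ln(q_\alpha e^t)\to h:=(1-2F_0)r_0+\dot r_0\quad\mbox{in $F_0$-measure}.
$$
The function $h$ belongs to $L^2(F_0)$, has zero mean, and $V_h=F_0(1-F_0)r_0$. By (\ref{calL}), $LV_h=d_0(F_0)\not\equiv0$. So (\ref{kappa}) shows that $\kappa(F)=\|h_\perp\|_2^2\in(0,\infty)$.

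Write $h=h_\perp+c_1(1-t)$, and put $\lambda=1+c_1\alpha$ and $\tilde\rho=q_\alpha/(\lambda e^{-\lambda t})$. Then $\alpha^{-1}\ln\tilde\rho\to h_\perp$ in measure, and $|\ln\tilde\rho|\le C\alpha(1+|\tau|)$ by (\ref{rho}). By dominated convergence,
$$
2K^*(F^{(\alpha)})\le2\int_0^\infty(\tilde\rho\ln\tilde\rho-\tilde\rho+1)\lambda e^{-\lambda t}dt=(\kappa(F)+o(1))\,\alpha^2 .
$$
With Theorem~\ref{env} this proves the upper bound.

For the lower bound we use the theorem of Nikitin and Ponikarov \cite{NP}. For a $V$-statistic with a bounded, centered, non-degenerate kernel and limiting variance $\sigma^2$, it states that the large deviation rate at level $a$ exists and is continuous for small $a>0$, and is asymptotic to $a^2/(2\sigma^2)$ as $a\to0$. Let $\sigma(w)>0$ and $\int w\,d_0\,du>0$. Under $F^{(\alpha)}$ the statistic $I_n^w$ converges to $\int w\,d_\alpha\,du\sim\alpha\int w\,d_0\,du$, so
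$$
c_{I^w}(F^{(\alpha)})\sim\alpha^2\Big(\int_0^1w\,d_0\,du\Big)^2\Big/\sigma^2(w).
$$
The sign of $w$ is at our disposal, so the supremum of these coefficients is $\kappa(F)$.
\end{proof}

We finish with two examples for $k=3$. From \cite{Vol} we take the value $\sigma^2(1)=23/10920$ and the large deviation rate of $D_n$, which is asymptotic to $a^2/(18\delta^2)$ with $\delta^2\approx0.01119$. Since $d_0<0$, the integral statistic must be used with the opposite sign.

First let $F^{(\alpha)}(t)=t^\alpha/(1+t^\alpha)$ be the log-logistic family. Then $d_0(u)=-\ln3\cdot u^3(1-u)$, so $-\int d_0\,du=\frac1{20}\ln3$ and $\sup|d_0|=\frac{27}{256}\ln3$. By Theorem~\ref{sharp}, as $\alpha\to0$ no rank-type test improves the slopes of $-I_n$ and $D_n$ by more than a bounded factor. We have no closed form for $\kappa$ in this case.

In the second family the constant is explicit. Take the score $h=2-2e^{-t}-t$ of the Makeham alternative, for which $\|h_\perp\|_2^2=1/12$. Here $V_h=F_0(1-F_0)r$ with $r=t/F_0-1\in{\cal X}$, so $y={\cal L}r\in{\cal Y}$. The function $v=1-F_0/t$ is increasing and strictly concave, so $y>0$, as in Step~1 of Lemma~\ref{inv}. Define $\Pi$ by
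$$
\Pi'=\Pi(1-\Pi)\,y(F_0^{-1}(\Pi))/\ln3,\qquad\Pi(0)=1/2 .
$$
The right-hand side is a Lipschitz function of $\Pi$, positive on $(0,1)$ and vanishing at the endpoints. Hence $F=\Pi(\ln t)$ belongs to some ${\cal S}_B$. By construction $d_0(F_0)=-LV_h$, and (\ref{kappa}) gives $\kappa(F)=1/12$.

\begin{table}[!h]\centering
\caption{The limit of $c_T(F^{(\alpha)})/\alpha^2$ as $\alpha\to0$, for $k=3$.}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Family & $D_n$ & $-I_n$ & Best rank-type test\\
\hline
Log-logistic & 0.133 & 1.43 & $\kappa<\infty$\\
\hline
Second family & 0.010 & 0.055 & $1/12\approx0.083$\\
\hline
\end{tabular}
\end{table}

\end{document}
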